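# Exactness thresholds for the triplet relaxation of the single row facility layout problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming relaxation of Amaral's triplet formulation often returns an optimal single row layout. We study when this happens in a standard model of noisy seriation. The $n$ departments have lengths in a fixed range, and the normalized traffic is a bi-Lipschitz Robinson matrix plus independent Gaussian noise of level $\sigma\le n^{-a}$, with $a>0$ fixed. The triangle inequalities alone give the optimum with high probability if $\sigma\ll n^{-1/4}$, although the optimal layout loses almost all adjacencies of the hidden order once $\sigma\gg n^{-1/2}$. For unit lengths the exponent $1/4$ is sharp, and all of Amaral's facets together fail when $\sigma\gg n^{-1/5}$. For fixed $k\ge4$, the valid inequalities on $k+1$ departments suffice when $\sigma\ll n^{-1/k}$. We also treat noise of constant size. For random graphs whose edge probabilities form a bi-Lipschitz Robinson matrix bounded away from 0 and 1, we find an exact minimum linear arrangement in polynomial time with high probability.

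*Keywords:* Single row facility layout problem; Linear arrangement; Triplet polytope; Robinson matrix; Threshold

## 1. Introduction

An instance of the single row facility layout problem (SRFLP) consists of departments $N=\{1,\dots,n\}$, lengths $l_i$ and symmetric traffic values $c_{ij}$. A *layout* places the departments side by side. Its cost is $\sum_{i<j}c_{ij}z_{ij}$, where $z_{ij}$ is the distance between the centres of $i$ and $j$. Unit lengths and 0/1 traffic give the minimum linear arrangement problem, which is NP-hard [11]. Dynamic programming solves the SRFLP in exponential time [15], and linear arrangement has an approximation scheme on dense graphs [2].

Amaral [1] described layouts by variables recording which department of each triple is in the middle. His linear program solved all his test instances to optimality. The same variables also proved effective for linear arrangement [9]. Sanjeevi and Kianfar [16] showed that most of Amaral's inequalities define facets, and offered this as support for the computations. A facet theorem, however, does not say for which objectives a relaxation has an integral optimum. We address that question directly.

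We use a model from seriation [12]. A symmetric matrix $F\in[0,1]^{n\times n}$ is *bi-Lipschitz Robinson*, with constants $0<\alpha\le\Lambda$, if

$$|F_{jk}-F_{ik}|\le\Lambda\frac{|i-j|}{n}\ \text{ for all } i,j,k,\qquad F_{jk}-F_{ik}\ge\alpha\frac{|i-j|}{n}\ \text{ if } i<j<k \text{ or } k<j<i. \tag{1}$$

An example is $F_{ij}=e^{-|i-j|/n}$. The numbering in (1) is hidden from the solver. In the *Gaussian model*, the lengths lie in $[1,L]$ and

$$c_{ij}=l_il_jF_{ij}+\sigma\sqrt{l_il_j}\,G_{ij},\qquad 0<\sigma\le n^{-a}, \tag{2}$$

where the $G_{ij}$, $i<j$, are independent standard normal variables. The constants $\alpha,\Lambda,L$ and $a>0$ are fixed. We call a relaxation *exact* if its value equals the optimal layout cost. The following statements hold in this model with high probability, that is, with probability tending to 1.

- The relaxation with the $O(n^4)$ triangle inequalities is exact if $n\sigma^4\to0$. For fixed $k\ge4$, the relaxation with all valid inequalities on $k+1$ departments is exact if $n\sigma^k\to0$ (Theorem 6).
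- If $n\sigma^2\to\infty$, only $o(n)$ of the pairs $\{i,i+1\}$ are adjacent in the optimal layout (Theorem 6). So the linear program remains exact long after the hidden order has stopped being optimal.
- For unit lengths, the triangle relaxation is not exact if $n\sigma^4\to\infty$, and Amaral's full relaxation is not exact if $n\sigma^5\to\infty$ (Theorem 7).

Our last result allows noise of constant size. Let a graph have independent edges with probabilities $F_{ij}$ that satisfy (1) and are bounded away from 0 and 1. Then a polynomial-time algorithm finds a minimum linear arrangement with high probability (Theorem 12).

For unit lengths and no noise, optimality of the Robinson order is due to Laurent and Seminaroti [14]. Work on noisy seriation, such as [12,13], estimates the hidden order and does not optimize the layout. Probabilistic exactness results for linear programs, such as [3,10], certify a planted solution. Bandeira, Khoo and Singer [5] drew attention to relaxations that remain exact when the optimum is no longer the planted one, and [4] proves such a result for a continuous problem. To our knowledge, no such result was known for the SRFLP.

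The closest precedent for Theorem 12 is the algorithm of Braverman and Mossel [8] for noisy tournaments. Like them, we finish with a dynamic program of logarithmic width. Their optimum lies within $O(\log n)$ positions of the planted order, whereas we have to construct a reference order that depends on the noise. Our bounds on near ties adapt the conditioning used in isolation lemmas; see Beier and Vöcking [7].

Section 2 defines the relaxations and studies small subproblems. Section 3 proves a deterministic theorem that splits a relaxation into such subproblems. Section 4 derives the thresholds, Section 5 treats random graphs, and Section 6 records what remains open.

## 2. Triplet relaxations and anchored subproblems

Write $\lambda_d(i,j)=\lambda_d(j,i)$ for the variable indicating that $d$ lies between $i$ and $j$. It is denoted $\lambda_{ijd}$ in [16], and we call $d$ its *root*. Put $w_{ij}=c_{ij}/(l_il_j)$. Up to an additive constant, the objective is

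$$Z(\lambda)=\sum_d\ \sum_{i<j,\ i,j\ne d}l_il_jl_d\,w_{ij}\,\lambda_d(i,j).$$

The *triangle relaxation* $\mathcal T$ is defined, for distinct indices, by

$$0\le\lambda_d(i,j)\le1,\qquad \lambda_i(j,k)+\lambda_j(i,k)+\lambda_k(i,j)=1, \tag{3}$$

$$\lambda_d(i,k)\le\lambda_d(i,j)+\lambda_d(j,k),\qquad \lambda_d(i,j)+\lambda_d(j,k)+\lambda_d(i,k)\le2. \tag{4}$$

*Amaral's relaxation* $\mathcal A$ also imposes, for disjoint $S_1,S_2\subseteq N\setminus\{d\}$ with $|S_1|=|S_2|+1$,

$$\sum_{\{i,j\}\subseteq S_1}\lambda_d(i,j)+\sum_{\{i,j\}\subseteq S_2}\lambda_d(i,j)\le\sum_{i\in S_1,\,j\in S_2}\lambda_d(i,j). \tag{5}$$

For $k\ge4$, let $\mathcal H_k\subseteq\mathcal T$ consist of the points whose restriction to any $k+1$ departments is a convex combination of layouts. By (3), adding a constant to all $w_{ij}$ only shifts $Z$, so the signs of the $w_{ij}$ do not matter.

A *window* of a layout is a set $B$ of consecutive departments. The *score* of $i\in B$ is

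$$\theta_i=\sum_{k\text{ right of }B}l_kw_{ik}-\sum_{k\text{ left of }B}l_kw_{ik}.$$

Let $y_{ij}$ indicate that $i$ precedes $j$. If only $B$ is rearranged, then $Z$ differs by a constant from

$$Z_B(y,\lambda)=\sum_{i\ne j}l_il_j\theta_iy_{ij}+\sum_d\sum_{i<j}l_il_jl_d\,w_{ij}\lambda_d(i,j),$$

where all indices are distinct members of $B$.

An *anchored point* is a pair $(y,\lambda)$ on $B$ satisfying (3), $y\ge0$ and $y_{ij}+y_{ji}=1$. We identify it with a point on $B\cup\{0\}$ by setting $\lambda_i(0,j)=y_{ij}$ and $\lambda_0(i,j)=0$. The *anchor* $0$ thus represents the left end. Let $\mathcal T(B)$ be the set of anchored points satisfying (4) on $B\cup\{0\}$, and let $\mathcal P(B)$ be the convex hull of the orders of $B$. Both are invariant under the reversal $y_{ij}\leftrightarrow y_{ji}$.

For a root $d$, let $x_j$ be the 0/1 indicator that $j$ precedes $d$. An anchored point defines a linear functional $E_d$ on quadratic functions of these indicators by

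$$E_d1=1,\qquad E_dx_j=y_{jd},\qquad E_d(x_i-x_j)^2=\lambda_d(i,j).$$

Let $\mathcal A(B)$ be the set of anchored points such that, for every root $d$,

$$E_d\,\gamma(\gamma-1)\ge0\quad\text{for all }\gamma=m+\textstyle\sum_jb_jx_j,\quad m\in\mathbb Z,\ b_j\in\{0,\pm1\}. \tag{6}$$

The inequalities (4) and (5) have this form. For (5), this is the slack computation in Lemma 6 of [16].

An anchored point on a window *lifts* to a point on $N$. Roots outside $B$ keep their values from the layout. For roots in $B$, we set $x_k=1$ to the left of $B$ and $x_k=0$ to its right. The lift satisfies (3), and $Z$ changes by the same amount as $Z_B$. Points of $\mathcal A(B)$ lift into $\mathcal A$. Points of $\mathcal T(B)$ lift into $\mathcal T$, because the system (4) is invariant under *switching* $x_k\mapsto1-x_k$. Disjoint windows can be lifted simultaneously, and the changes in $Z$ add.

The next two lemmas are the source of the exponent $1/4$.

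**Lemma 1.** *If $|B|\le4$, then for all lengths, scores and $w$, the minimum of $Z_B$ over $\mathcal T(B)$ is attained by an order.*

**Proof.** Take a point of $\mathcal T(B)$. The bounds and triangle inequalities describe the cut polytope on at most four points [6]. Hence each $E_d$ is the expectation under a distribution $p(S,d)$ on the sets $S\subseteq B\setminus\{d\}$ of predecessors of $d$. Regard $p(S,d)$ as a flow on the arc from $S$ to $S\cup\{d\}$. Orders are paths from $\emptyset$ to $B$, and $Z_B$ is linear in the flow.

Let $\nu(S)$ be the net outflow at $S$, decreased by 1 at $\emptyset$ and increased by 1 at $B$. Then $\sum_S\nu(S)=0$, and for nonempty $X\subseteq B$,

$$\sum_{S\supseteq X}\nu(S)=1-\sum_{d\in X}\ \sum_{S\supseteq X\setminus\{d\}}p(S,d).$$

This vanishes for $|X|\le3$. For $|X|=3$, use $E_dx_ix_j=(y_{id}+y_{jd}-\lambda_d(i,j))/2$ and (3). Möbius inversion gives $\nu=0$ if $|B|\le3$, and $\nu(S)=\eta(-1)^{|S|}$ for some $\eta$ if $|B|=4$. When $\nu=0$, the flow is a mixture of orders. Reversal, together with $\theta\mapsto-\theta$, changes the sign of $\eta$ and shifts the objective by a constant. So we may assume $|B|=4$ and $\eta>0$.

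For a tournament $\tau$ on $B$, define a signed flow $p^\tau$ as follows. It is $1/3$ on each arc $(\emptyset,d)$, and $1/3$ on $(B\setminus\{i,j\},i)$ whenever $i\to j$. On $(B\setminus\{d\},d)$ it is $(\operatorname{indeg}(d)-1)/3$. Its imbalance $\nu$ is $(-1)^{|S|}/3$.

In $p$, each two-element set has outflow at least $\eta$. Choose $\tau$ at random, taking $i\to j$ with probability proportional to $p(B\setminus\{i,j\},i)$. Then $p-3\eta\,\mathbb Ep^\tau$ is conserved at all sets other than $\emptyset$ and $B$. It is nonnegative on arcs leaving sets of size one or two, and by conservation on the other arcs too. It is therefore a nonnegative combination of orders, of total weight $1-3\eta$. It remains to find, for each $\tau$, a mixture of orders that costs at most $Z_B(p^\tau)$.

The flow $p^\tau$ has $y_{ij}=2/3$ whenever $i\to j$, and

$$\lambda_d(i,j)=(\mathbf 1[d\to i]+\mathbf 1[d\to j])/3.$$

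Each of the three splittings of $B$ into pairs $i\to j$ and $h\to k$ gives an order $(j,i,h,k)$, defined up to reversal. The uniform mixture of these three orders has the same $\lambda$ as $p^\tau$. Let $z$ have the smallest score, and orient each order so that $z$ is in one of the first two places.

A pair avoiding $z$ agrees with $\tau$ in the order where it occupies the last two places, and in exactly one of the other two orders. So its $y$-values are those of $p^\tau$. For a pair $\{z,i\}$, we get $y_{zi}=2/3$ if $z\to i$, and $y_{zi}=1$ if $i\to z$. The only change from $p^\tau$ is thus an increase of some $y_{zi}$. Since $\theta_z\le\theta_i$, the cost does not increase. □

**Lemma 2.** *For unit lengths, there is an instance with $|B|=5$ in which a point of $\mathcal T(B)$ costs less than every order. There is an instance with $|B|=6$ in which a point of $\mathcal A(B)$ does so.*

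**Proof.** Let $V$ be a set of four departments of score 0, with $w_{ij}=-1$ inside $V$. Unspecified entries of $w$ are 0. Below, $i,j,k\in V$.

First let $B=V\cup\{e\}$ and $\theta_e=-1$. An order with $v$ members of $V$ before $e$ costs $(v-1)(v-2)-10\ge-10$. The point

$$y_{ie}=\tfrac13,\quad y_{ij}=\tfrac12,\quad\lambda_e(i,j)=\tfrac23,\quad\lambda_i(e,j)=\tfrac16,\quad\lambda_i(j,k)=\tfrac13$$

lies in $\mathcal T(B)$ and costs $-10-2/3$.

Next let $B=V\cup\{e,e'\}$, $\theta_e=\theta_{e'}=-1$ and $w_{ee'}=-2$. If $v_1\le v_2$ members of $V$ precede the two special departments, the cost is

$$v_1(v_1-1)+(v_2-2)(v_2-3)-19.$$

So the optimal orders are those with $v_1\in\{0,1\}$ and $v_2\in\{2,3\}$.

Suppose that a function $\gamma$ in (6) takes only the values 0 and 1 on all optimal orders. We claim that $\gamma(\gamma-1)$ vanishes identically. Every root can come first, so after replacing $\gamma$ by $1-\gamma$ if necessary, $m=0$.

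*Root $e$ (and likewise $e'$).* The predecessor sets include the singletons of $V$, so $b_j\in\{0,1\}$ on $V$. They also include $e'$ together with any two or three members of $V$. If two or three of the $b_j$ equal 1, then $\gamma$ takes three values on these sets. If all four equal 1, then $b_{e'}=-2$, which is not allowed. The remaining cases give $\gamma\in\{0,x_j,x_{e'}\}$.

*Root $i\in V$.* The predecessor sets include either special department together with any set of at most two other members of $V$. Hence $b_e,b_{e'}\in\{0,1\}$, and at most one $b_j$ with $j\in V$ is nonzero. If $b_j=1$, then $b_e=b_{e'}=0$. If $b_j=-1$, then $b_e=b_{e'}=1$. But $b_e=b_{e'}=1$ is impossible, because $e,e'$ and any two other members of $V$ form a predecessor set. So $\gamma$ is zero or a single variable.

At the uniform mixture of the optimal orders, every nontrivial inequality (6) is therefore strict. Only finitely many matter, since those with large $|m|$ hold at every anchored point. For one pair $i,j\in V$, increase $\lambda_e(i,j)$ by $2t$ and decrease $\lambda_i(e,j)$ and $\lambda_j(e,i)$ by $t$. For small $t>0$, the point stays in $\mathcal A(B)$ and its cost falls by $2t$. □

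Both gaps persist under small perturbations of $(\theta,w)$. They are also preserved by positive scaling, and by adding a constant to all scores or to all entries of $w$.

## 3. Decomposition of the relaxations

In this section the departments are numbered along a fixed layout $\pi$. Define the *gaps*

$$g_r=\sum_{k>r+1}l_k(w_{r+1,k}-w_{rk})+\sum_{k<r}l_k(w_{rk}-w_{r+1,k}),\qquad g[i,j]=g_i+\dots+g_{j-1}.$$

Exchanging $r$ and $r+1$ changes $Z$ by $l_rl_{r+1}g_r$, so an optimal layout has nonnegative gaps. Let $\operatorname{osc}K$ be the difference between the largest and smallest $w_{ij}$ with distinct $i,j\in K$. For a window $K$ and $i<j$ in $K$,

$$|\theta_j-\theta_i-g[i,j]|\le2L|K|\operatorname{osc}K. \tag{7}$$

Indeed, each $k\notin K$ contributes equally to $\theta_j-\theta_i$ and to $g[i,j]$. The contribution of $k\in K$ to $g[i,j]$ telescopes to at most two differences of entries inside $K$.

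We consider parameters $\varepsilon>0$ and $R$, and a constant $C_0$, for which

$$\begin{aligned}|w_{jk}-w_{ik}|&\le\varepsilon&&\text{if }|i-j|\le R,\\ w_{jk}-w_{ik}&\ge C_0\varepsilon R/n&&\text{if }|i-j|>R\text{ and }j\text{ is between }i\text{ and }k.\end{aligned} \tag{8}$$

An interval $[i,j]$ with $0<j-i\le R$ is *slow* if $g[i,j]<6L(j-i)\operatorname{osc}[i,j]$.

**Theorem 3.** *For all $L$ and $b_0$ there is a constant $C_0$ with the following property. Suppose that (8) holds with $b_0\le R\le n/10$. Let $N$ be partitioned into windows, called blocks, of size at most $b_0$, so that every slow interval lies inside a block. Then*

$$\min_{\mathcal T}Z-Z(\pi)=\sum_B\Big(\min_{\mathcal T(B)}Z_B-Z_B(\pi)\Big).$$

*The identity also holds with $\mathcal P(B)$ in place of $\mathcal T(B)$, if $\mathcal T$ is replaced by the set of layouts or by $\mathcal H_k$ with $k\ge b_0$.*

**Proof.** Lifting gives "$\le$". For the converse, take $\lambda\in\mathcal T$ and put

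$$\rho_i(j,k)=|\lambda_i(j,k)-\lambda^\pi_i(j,k)|,\qquad\rho_i(j,j)=0,$$

where $\lambda^\pi$ is the vector of $\pi$. By switching, each $\rho_i$ satisfies the triangle inequality. Equation (3) gives

$$\rho_j(i,k)=\rho_i(j,k)+\rho_k(i,j)\qquad(i<j<k) \tag{9}$$

and

$$Z(\lambda)-Z(\pi)=\sum l_il_jl_k(w_{jk}-w_{ik})\rho_i(j,k). \tag{10}$$

The sum is over ordered triples $(i,j,k)$ with $j$ between $i$ and $k$. Call $i$ and $j$ *far* if $|i-j|>R$, and *near* otherwise.

*Step 1: the far terms.* Let $u_i(j)$ be the average of $\rho_i(j,z)$ over all $z$ far from $i$. The triangle inequality gives

$$|\rho_i(j,k)-u_i(j)|\le u_i(k). \tag{11}$$

Let $Y$ be the sum of $u_i(z)$ over all ordered far pairs. Let $X$ be the sum of $\rho_i(j,k)$ over the triples in (10) with $i,j$ far.

Consider the sum of $\rho_i(j,k)$ over all roots $i$ and all unordered pairs $\{j,k\}$ with both members far from $i$. Pairs on one side of $i$ contribute $X$. By (9), pairs on opposite sides contribute at most $X$. Every department is far from at least $n/2$ others, so $Y\le8X/n$. The terms of (10) with $i,j$ far therefore total at least $C_0\varepsilon RY/8$.

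We will modify the remaining terms with total error $O(\varepsilon RY)$, where the constant depends only on $L$ and $b_0$. For large $C_0$, the far terms cover this error.

*Step 2: approximate symmetry.* Put

$$v_i=\frac2n\sum_{z\text{ far from }i}(u_i(z)+u_z(i)),\qquad\text{so that}\qquad\sum_iv_i=\frac{4Y}{n}.$$

If $i,j$ are near and $z$ is far from both, then (9) and (11) give

$$|\rho_i(j,z)-\rho_j(i,z)|=\rho_z(i,j)\le u_z(i)+u_z(j).$$

Apply (11) at the roots $i$ and $j$, and average over the at least $n/2$ choices of $z$. This yields

$$|u_i(j)-u_j(i)|\le v_i+v_j. \tag{12}$$

*Step 3: the near terms.* In each term of (10) with $i,j$ near, replace $\rho_i(j,k)$ by $u_i(j)$, unless all three departments lie in one block. By (11), the loss is at most $l_il_jl_k|w_{jk}-w_{ik}|u_i(k)$. The losses with $k$ far from $i$ total at most $L^3\varepsilon RY$. We keep the other losses as negative terms.

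Each $u_i(j)$ with $i,j$ near now has a coefficient of absolute value at most $L^3\varepsilon n$. For $i<j$, replace $u_j(i)$ by $u_i(j)$. By (12), the error is at most $8L^3\varepsilon RY$.

Suppose that $i<j$ are near and lie in different blocks. With scores taken in the window $[i,j]$, the coefficient of $u_i(j)$ is now

$$l_il_j\Big(\theta_j-\theta_i-\sum_{i<h<j}l_h\big(|w_{hj}-w_{ij}|+|w_{hi}-w_{ij}|\big)\Big).$$

It is nonnegative by (7), because $[i,j]$ is not slow. We discard these terms. The terms left in a block $B$ add up to $Z_B(y,\lambda|_B)-Z_B(\pi)$, where $y_{ji}=1-y_{ij}=u_i(j)$ for $i<j$.

*Step 4: feasibility within blocks.* Put $v(B)=\sum_{i\in B}v_i$. By averaging, some $z$ far from all of $B$ satisfies $\sum_{i\in B}(u_i(z)+u_z(i))\le v(B)$. For $i,j\in B$, (11) then gives

$$\lambda_z(i,j)\le v(B),\qquad|u_i(j)-\rho_i(j,z)|\le v(B).$$

The restriction of $\lambda$ to $B\cup\{z\}$ lies in the triangle relaxation on at most $b_0+1$ departments. Write it as a convex combination of vertices. The vertices outside the face $\lambda_z\equiv0$ have total weight $O(v(B))$, so the restriction is within $O(v(B))$ of that face.

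This face is $\mathcal T(B)$ with anchor $z$, reversed if $z$ is on the right. On it, $y_{ji}=\rho_i(j,z)$ for $i<j$. Hence $(y,\lambda|_B)$ is within $O(v(B))$ of $\mathcal T(B)$. The coefficients of the terms left in $B$ are $O(\varepsilon n)$, so moving every block to a feasible point costs $O(\varepsilon Y)$ in total. This proves the first identity.

If $\lambda$ is a layout or belongs to $\mathcal H_k$, its restriction lies in the convex hull of the layouts of $B\cup\{z\}$. The corresponding face is $\mathcal P(B)$, and the same argument applies. □

## 4. Exactness thresholds under Gaussian noise

We return to the numbering in (1). The *displacement* of a layout is $\max_i|\pi(i)-i|$, where $\pi(i)$ is the position of $i$. We write $[r]=\{1,\dots,r\}$. From now on $n$ is large, and $C$ and $\kappa$ denote positive constants that depend only on the fixed parameters and may change from line to line.

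**Lemma 4.** *Let $F$ satisfy (1), let $|w_{ij}|\le2$, and let $n^{-1/2}\le\zeta\le1$. Suppose that replacing $w$ by $F$ changes the value of $Z$ at each layout by at most $\zeta n^3$. Suppose also that $|\sum_{k\in I\setminus\{i\}}l_k(w_{ik}-F_{ik})|\le\zeta n$ for every $i$ and every interval $I$. Then every optimal layout, or its reverse, has displacement $O(\zeta^{1/12}n)$.*

**Proof.** Let $\pi$ be optimal. Call a triple $i<j<k$ *wrong* if $\pi$ does not put $j$ in the middle. For the matrix $F$, such a triple adds at least $\alpha\min(j-i,k-j)/n$ to the cost of the identity layout. These additions total at most $2\zeta n^3$. Counting separately the triples with $\min(j-i,k-j)\le\sqrt\zeta\,n$, we find $O(\sqrt\zeta\,n^3)$ wrong triples.

Let $M$ be the number of pairs inverted by $\pi$. If exactly one of $\{i,j\}$ and $\{i,k\}$ is inverted, their union is a wrong triple. Given an inverted pair and a non-inverted pair, choose a pair meeting both. Together with one of the two, it forms a wrong triple, and each triple arises in $O(n)$ ways. Thus $M(\binom n2-M)=O(\sqrt\zeta\,n^4)$. After reversal if necessary, $M=O(\sqrt\zeta\,n^2)$. The set of the first $r$ departments then differs from $[r]$ in at most $2\sqrt M=O(\zeta^{1/4}n)$ elements.

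Fix $i$. Let $\varphi(q)$ be the cost of the triples containing $i$ when $i$ is moved to position $q$ of $\pi$. Define $\varphi_0(q)$ likewise, using $F$ and the identity layout. The preceding estimates and the hypothesis on intervals give $|\varphi-\varphi_0|=O(\zeta^{1/4}n^2)$. The triples formed by $i$ and two departments that it passes show that

$$\varphi_0(q)-\varphi_0(i)\ge\alpha(|q-i|-1)^3/(6n).$$

Since $\varphi(\pi(i))\le\varphi(i)$, the result follows. □

For the rest of this section we use the Gaussian model, and assume without loss of generality that $a\le1/2$.

The objective depends on $\lambda$ through the vector $(\sum_dl_d\lambda_d(i,j))_{i<j}$. Over any of our polytopes, the optimal such vector is almost surely unique. If it is the vector of a layout, then $\lambda_d(i,j)=0$ for all neighbours $i,j$ in that layout, and (3) and (4) determine $\lambda$. Thus, almost surely, the optimal layout is unique up to reversal, and *an exact relaxation has this layout as its only optimal solution*.

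Let $\mathcal G$ be the event that all $|G_{ij}|\le\log n$. It holds with high probability. On $\mathcal G$, Lemma 4 lets us orient the optimal layout $\pi$ so that its displacement is at most $D=n^{1-a/13}$. Gaps and intervals will refer to positions in $\pi$.

Set $R=C_1D$ and $\varepsilon=C_2D/n$, choosing first $C_1$ and then $C_2$ large. Then (8) holds along $\pi$, for any fixed $C_0$, whenever all $|w_{ij}-F_{ij}|\le3\sigma\log n$. The first line follows from (1). In the second line, the difference is at least

$$\alpha(R-4D)/n-2\Lambda D/n-6\sigma\log n\ \ge\ D/n,$$

while $\varepsilon R/n=o(D/n)$. Note also that an interval $[i,j]$ with $j-i\le R$ has oscillation at most $2\varepsilon$.

The *spread* of a window is the difference between its largest and smallest scores.

**Lemma 5.** *Fix $b\ge2$ and $A\ge0$, and put $s=\sigma\sqrt n$. Let $K\subseteq N$ have size $b$, let $m=\max K-\min K$, and let $\delta\ge0$. The probability that $\mathcal G$ holds and $K$ is a window of $\pi$ with spread at most $\delta+A\operatorname{osc}K$ is at most*

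$$C\big((\delta+\sigma+m/n)/s\big)^{b-1}.$$

*If $\delta\le\kappa m$, this bound may be multiplied by $\exp(-\kappa m^2/s^2)$. Consequently, for $\delta=o(1)$, the expected number of such windows on $\mathcal G$ is $O(n(\delta+\sigma)^{b-1})$.*

**Proof.** A *frame* $\Phi$ is an order of $N\setminus K$ together with a place at which to insert $K$. It determines the scores $\theta(\Phi)$ on $K$. Up to a term independent of the layout, a layout with frame $\Phi$ costs

$$Z'(\Phi)+\frac12\sum_{i\text{ before }j\text{ in }K}l_il_j\big(\theta_i(\Phi)-\theta_j(\Phi)\big)+O(\operatorname{osc}K).$$

Here $Z'(\Phi)$ is the cost of the triples with at most one member in $K$. It depends only on the entries within $N\setminus K$ and on the sums $\sum_{i\in K}l_iw_{ik}$ for $k\notin K$. The minimum of the middle term over the orders of $K$ is $-Q(\Phi)/2$, where

$$Q(\Phi)=\sum_{\{i,j\}\subseteq K}l_il_j|\theta_i(\Phi)-\theta_j(\Phi)|.$$

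Let $\Phi^*$ minimize $Z'$ among the frames that extend to a layout of displacement at most $D$. If there are none, the event is empty. On the event, let $\Phi$ be the frame of $\pi$. We have $Z'(\Phi^*)\le Z'(\Phi)$, so optimality of $\pi$ implies $Q(\Phi^*)\le Q(\Phi)+C\operatorname{osc}K$. Thus the spread in $\Phi^*$ is at most $C(\delta+\operatorname{osc}K)$.

For $k\notin K$, the covariance of $w_{ik}$ with $\sum_{h\in K}l_hw_{hk}$ is $\sigma^2/l_k$, the same for every $i\in K$. The differences $w_{ik}-w_{jk}$ with $i,j\in K$ are therefore independent of $\Phi^*$ and of the entries inside $K$. Conditionally on these, the $b-1$ differences $\theta_i(\Phi^*)-\theta_{\min K}(\Phi^*)$ are jointly Gaussian, with covariance between $\kappa s^2I$ and $Cs^2I$. Also

$$\operatorname{osc}K\le2\Lambda m/n+2\sigma\max_{i,j\in K}|G_{ij}|.$$

Bounding the Gaussian density and then averaging over the entries inside $K$ proves the first claim.

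In $\Phi^*$, all but $O(D)$ departments lie on the same side of $K$ as in the hidden order. By (1), the conditional mean of $\theta_{\max K}-\theta_{\min K}$ is at least $\alpha m/2$. On $\mathcal G$ we have $\operatorname{osc}K=o(m)$. If $\delta\le\kappa m$, the event requires a deviation of at least $\alpha m/4$ from that mean, which gives the exponential factor.

Finally, at most $nm^{b-2}$ sets $K$ have a given $m$, and $m/n\le\sigma m/s$. The last claim follows from

$$\sum_{m\ge1}m^{b-2}(1+m/s)^{b-1}e^{-\kappa m^2/s^2}\le Cs^{b-1}.\qquad\square$$

Call an interval $[i,j]$ with $0<j-i\le R$ *weak* if $g[i,j]<\sqrt\varepsilon\,(j-i)$. Every slow interval is weak. Merge intersecting weak intervals into *clusters*, leaving the other departments as singleton clusters. There is a constant $b_0\ge6$ such that, with high probability,

$$\text{all clusters have size at most }b_0,\text{ and weak intervals cover }o(n)\text{ departments.} \tag{13}$$

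To see this, cover the gaps of a cluster by a minimal family of weak intervals. No gap is covered more than twice, so the average gap is at most $2\sqrt\varepsilon$. A cluster larger than $b_0$ thus contains a window of size $b_0$ with total gap $O(\sqrt\varepsilon)$. By (7) and Lemma 5, the expected number of these is $O(n\varepsilon^{(b_0-1)/2})$, which is $o(1)$ for large $b_0$. Moreover, at least half the gaps inside clusters are at most $4\sqrt\varepsilon$, and the expected number of such gaps is $O(n\sqrt\varepsilon)$.

We will also use that the gaps of $\pi$ sum to $O(n)$ on $\mathcal G$, by (7) with $K=N$.

**Theorem 6.** *In the Gaussian model (1)–(2), with lengths in $[1,L]$, the following hold.*

*(i) $\mathcal T$, and hence $\mathcal A$, is exact with probability at least $1-O(n\sigma^4)-o(1)$.*

*(ii) For fixed $k\ge4$, $\mathcal H_k$ is exact with probability at least $1-O(n\sigma^k)-o(1)$.*

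*(iii) If $n\sigma^2\to\infty$, then with high probability only $o(n)$ pairs $\{i,i+1\}$ are adjacent in the optimal layout.*

**Proof.** Form blocks by merging intersecting slow intervals. Under (13), they have size at most $b_0$. By the covering argument above, a block $B$ has total gap at most $12L|B|\operatorname{osc}B$. By (7), its spread is at most $14Lb_0\operatorname{osc}B$.

Apply Lemma 5 with $\delta=0$ and $k<b\le b_0$. Outside an event of probability $O(n\sigma^k)+o(1)$, every block has at most $k$ members. Theorem 3 now gives (ii). With $k=4$, Theorem 3 and Lemma 1 give (i).

For (iii), we have $s\to\infty$, and only $O(n/\sqrt s)$ gaps exceed $\sqrt s$. Apply Lemma 5 with $b=2$, $m=1$ and $\delta=\sqrt s$. The expected number of pairs $\{i,i+1\}$ that are adjacent with a gap at most $\sqrt s$ is also $O(n/\sqrt s)$. Markov's inequality completes the proof. □

**Theorem 7.** *Consider the Gaussian model (1)–(2) with unit lengths. If $n\sigma^4\to\infty$, then with high probability $\mathcal T$ is not exact. If $n\sigma^5\to\infty$, then with high probability $\mathcal A$ is not exact.*

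**Proof.** Put $b=5$ in the first case and $b=6$ in the second. In both cases $s^2\ge\sqrt n$. Call a window $K$ of size $b$ *bad* if a point of $\mathcal T(K)$, respectively $\mathcal A(K)$, costs less than every order. By lifting, a bad window in the optimal layout rules out exactness. We compare instances having no bad window with instances having boundedly many.

For a set $K$ of size $b$ with $\max K-\min K\le s^2$, and a frame $\Phi$, let $\mathcal E(K,\Phi)$ be the following event:

- $\mathcal G$ holds, all clusters have size at most $b_0$, and $\pi$ has no bad window;
- $K$ is a window of $\pi$ with frame $\Phi$;
- no weak interval meets $K$, and the total gap inside $K$ is at most $C_3$.

For a large constant $C_3$, at most $n/4$ windows of size $b$ have total gap above $C_3$. By Lemma 5, with high probability all the others have $\max K-\min K\le s^2$. Together with (13), this gives

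$$\sum_{K,\Phi}\Pr\mathcal E(K,\Phi)\ge\frac n2\big(\Pr(\text{exact})-o(1)\big). \tag{14}$$

Fix $K$ and $\Phi$. Split the Gaussian data into three independent parts: the entries $G|_K$ inside $K$, the vector $\xi$ of scores on $K$ minus their average, and the orthogonal remainder $\omega$. Changing $\xi$ by a vector $\eta$ of sum zero, with the other parts fixed, adds $\pm\eta_i/(n-b)$ to $w_{ik}$ for $i\in K$ and $k\notin K$. The sign is given by the side of $k$. In particular, the sums $\sum_{i\in K}w_{ik}$ do not change.

Let $\mathcal E'(K,\Phi)$ be the event that $\omega$ occurs in some outcome of $\mathcal E(K,\Phi)$ and that $(\xi/\sigma,G|_K)$ lies in a small fixed ball around the instance of Lemma 2, with its scores centred. On $K$, the matrix $F$ varies by $O(s^2/n)=o(\sigma)$. Hence $K$ is bad in the frame $\Phi$ on this event.

On the hyperplane of vectors with sum zero, $\xi$ has covariance $\sigma^2(n-b)I$ and a mean of norm $O(s^2)$. Its density therefore varies by a bounded factor on any fixed ball around 0. On $\mathcal E(K,\Phi)$ we have $\xi=O(1)$, by (7). Comparing volumes gives

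$$\Pr\mathcal E'(K,\Phi)\ge\kappa\sigma^{b-1}\Pr\mathcal E(K,\Phi). \tag{15}$$

Take an instance in $\mathcal E'(K,\Phi)$, and an old instance in $\mathcal E(K,\Phi)$ with the same $\omega$ and optimal layout $\pi$. The new instance has $|w_{ij}-F_{ij}|\le3\sigma\log n$, so it satisfies (8) along $\pi$. We compare the gaps of $\pi$ in the two instances.

Gaps with neither end in $K$ are unchanged. The new gaps inside $K$ are $O(\varepsilon)$ in absolute value. By (7) and nonnegativity of the old gaps, the old value of $\xi$ was at most $C\varepsilon$ at the first member of $K$, and at least $-C\varepsilon$ at the last. So each of the two gaps bordering $K$ decreases by at most $C\varepsilon$.

Consider an interval of length at most $R$ that meets $K$ and has $t\ge1$ gaps not inside $K$. No old weak interval meets $K$, so its new total gap is at least $t\sqrt\varepsilon-C\varepsilon$. It is therefore not slow. A slow interval disjoint from $K$ was already weak.

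Theorem 3 thus applies to the new instance, with $K$ and the old clusters outside $K$ as blocks. Windows disjoint from $K$ have unchanged scores and entries. It follows that an optimal layout is obtained from $\pi$ by rearranging $K$ alone. In that layout $K$ is bad, and every bad window meets $K$. So there are at most $2b-1$ bad windows.

The optimal layout is almost surely unique up to reversal. Hence almost every instance belongs to at most $4b$ of the events $\mathcal E'(K,\Phi)$. Summing (15) and using (14), we obtain

$$\Pr(\text{exact})\le\frac{C}{n\sigma^{b-1}}+o(1).\qquad\square$$

## 5. Exact linear arrangement of random graphs

Now let all lengths be 1. Let the $w_{ij}\in\{0,1\}$, $i<j$, be independent with means $F_{ij}\in[p_0,1-p_0]$, where $F$ satisfies (1) and $p_0>0$ is fixed. Put $w_{ii}=0$. The noise is too large for (8), so we work with cuts.

The total edge length of a layout is $\sum_r\operatorname{cut}(S_r)$, where $S_r$ is its prefix of size $r$ and $\operatorname{cut}(S)$ counts the edges leaving $S$. Define

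$$\theta_i(S)=\sum_{k\notin S}w_{ik}-\sum_{k\in S}w_{ik}.$$

For $x=\mathbf 1_S-\mathbf 1_U$, we have

$$\theta(S)=\theta(U)-2wx,\qquad\operatorname{cut}(S)-\operatorname{cut}(U)=x\cdot\theta(U)-x^Twx. \tag{16}$$

Put $\ell=\log n$, $W=n^{0.99}$ and $J_r=\{i\in N:|i-r|\le W\}$. Among the sets of size $r$ that agree with $[r]$ outside $J_r$, let $U_r$ have the smallest cut, with ties broken lexicographically. Exchanging two vertices shows that

$$\theta_i(U_r)\le\theta_j(U_r)+2\qquad(i\in J_r\cap U_r,\ j\in J_r\setminus U_r). \tag{17}$$

We measure errors by $e(t)=\ell+\sqrt{\ell t}+tn^{-0.01}$. For each fixed $\eta>0$, we have $e(t)\le\eta t$ once $t\ge C_\eta\ell$. With high probability, every $x\in\{0,\pm1\}^N$ of sum zero with $m$ nonzero entries, all in one set $J_r$, satisfies

$$|x^Twx|\le Cm\,e(m). \tag{18}$$

Indeed, the mean is $O(m^2W/n+m)$ by (1). Hoeffding's inequality and a union bound over at most $(2n)^m$ vectors bound the deviation by $Cm\sqrt{m\ell}$.

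The conclusions of Lemmas 8–11 hold with high probability, simultaneously for all choices of indices and sets.

**Lemma 8.** *(i) Every member of $U_r\triangle[r]$ is within $C\sqrt{n\ell}$ of $r$.*

*(ii) For every real interval of length $t$, at most $C(t+\ell)$ vertices $i\in J_r$ have $\theta_i(U_r)$ in that interval.*

**Proof.** Fix $r$, and put $J=J_r$ and $\mu_i=\mathbb E\theta_i([r])$. By (1),

$$\mu_j-\mu_i\ge\alpha(j-i)/2-C\qquad(i<j\text{ in }J).$$

For $i\in J$, let $\xi_i$ be the centred contribution to $\theta_i([r])$ of the vertices outside $J$. The $\xi_i$ are independent. By Hoeffding's inequality, the centred contributions from inside $J$ are all at most $\sqrt n$, and all $|\xi_i|\le C\sqrt{n\ell}$. Here and below, the exceptional probabilities are $O(n^{-2})$ for each $r$. For every $S$,

$$\theta_i(S)=\mu_i+\xi_i+O(\sqrt n+|S\triangle[r]|). \tag{19}$$

The sum $\sum_{i\in J}(|\xi_i|-\alpha|i-r|/4)_+$ has mean $O(n)$. After truncating $|\xi_i|$ at $C\sqrt{n\ell}$, it has $O(\sqrt{n\ell})$ independent terms of size $O(\sqrt{n\ell})$. By Hoeffding's inequality, the sum is $O(n)$.

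Let $x=\mathbf 1_{U_r}-\mathbf 1_{[r]}$ have $m$ nonzero entries. Since $\operatorname{cut}(U_r)\le\operatorname{cut}([r])$, we obtain

$$\kappa m^2-Cm\sqrt n-Cn\le x\cdot\theta([r])\le Cm\,e(m).$$

Thus $m=O(\sqrt n)$. Now (17) and (19) give (i).

For (ii), fix an interval $I$ of length $\ell$ and a set $K\subseteq J$ of size $k$. For $K'\subseteq K$, define $U(K')$ like $U_r$, with the added requirement $U(K')\cap K=K'$. The edges between $K$ and $N\setminus J$ add the same amount to all competing cuts. Hence $U(K')$ does not depend on these edges. Moreover, $U_r$ is one of these at most $2^k$ sets.

Condition on all other edges, and consider only sets with $|U(K')\triangle[r]|\le C\sqrt n$. The events $\theta_i(U(K'))\in I$, for $i\in K$, are then independent. By (19), their probabilities are at most

$$q_i=C\ell n^{-1/2}\exp\big(-\kappa\operatorname{dist}(\mu_i,I)^2/n\big).$$

To obtain this bound, split $\xi_i$ into two halves. One half must supply at least half of the required deviation, and we apply Hoeffding's inequality to it. The other has atoms of size $O(n^{-1/2})$, because $F_{ij}\in[p_0,1-p_0]$.

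The spacing of the $\mu_i$ gives $\sum_iq_i\le C\ell$. The union bound over $K$ and $K'$ is therefore at most $(2C\ell)^k/k!$. This is below $n^{-4}$ when $k$ is a large multiple of $\ell$. Covering $[-n,n]$ by intervals of length $\ell$ proves (ii). □

**Lemma 9.** *Let $t\ge1$, and let $S,X\subseteq N$ satisfy $\big||S|-r\big|\le t$, $|X|\le t$ and $(S\triangle U_r)\setminus X\subseteq J_r$. Suppose that $\theta_i(S)\le\theta_j(S)+t$ for all $i\in S\setminus U_r$ and $j\in U_r\setminus S$ outside $X$. Then $|S\triangle U_r|\le C(t+\ell)$.*

**Proof.** In $\mathbf 1_S-\mathbf 1_{U_r}$, set to zero the entries in $X$ and at most $2t$ others, to get a vector $x$ of sum zero. Let it have $m$ nonzero entries. The hypothesis gives $x\cdot\theta(S)\le tm$. By (17) and Lemma 8(ii), $x\cdot\theta(U_r)\ge\kappa m^2-C\ell m$. By (16) and (18), these two quantities differ by at most $Cm(e(m)+t)$. Hence $m\le C(t+\ell)$. □

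We next assemble the sets $U_r$ into a reference layout.

**Lemma 10.** *(i) If $|r'-r|\le W/2$ and $i,j$ are within $2W$ of $r$, then*

$$\big|(\theta_j-\theta_i)(U_{r'})-(\theta_j-\theta_i)(U_r)\big|\le Ce(|r'-r|).$$

*(ii) There is a layout $\psi$ of displacement $O(\sqrt{n\ell})$ whose prefixes $V_q$ satisfy $|V_q\triangle U_q|\le C\ell$, with the following property. If $\psi(i)$ and $\psi(j)$ are within $t\le W/5$ of $q$, and $\psi(j)-\psi(i)\ge C\ell$, then*

$$\theta_j(U_q)-\theta_i(U_q)\ge\kappa(\psi(j)-\psi(i))-Ce(t). \tag{20}$$

**Proof.** (i) By Lemma 8(i), $U_r\triangle U_{r'}\subseteq J_r\cap J_{r'}$. By (17) and Lemma 9, the vector $x=\mathbf 1_{U_{r'}}-\mathbf 1_{U_r}$ has $O(|r'-r|+\ell)$ nonzero entries.

Define $U_r^i$ like $U_r$, after deleting the edges at $i$. The deletion changes every other score by at most 1. Lemma 9, with $X=\{i\}$ and $t=4$, gives $|U_r^i\triangle U_r|\le C\ell$. So $x$ differs in $O(\ell)$ entries from $\mathbf 1_{U_{r'}^i}-\mathbf 1_{U_r^i}$, which is independent of row $i$ of $w$. Hoeffding's inequality and a union bound now give

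$$|(wx)_i-(Fx)_i|\le Ce(|r'-r|).$$

The same holds for $j$, and (1) gives the same bound for $|(Fx)_i-(Fx)_j|$. Apply (16).

(ii) Let $t_0$ be an integer equal to a large constant times $\ell$, rounded up, and let $t_0\le r'-r\le W/2$. Take $i\in J_r\cap U_r$ and $j\in J_{r'}\setminus U_{r'}$. The set $U_{r'}\setminus U_r$ has at least $r'-r$ members. By (17) and Lemma 8(ii), one of them, say $h$, satisfies

$$\theta_h(U_r)\ge\theta_i(U_r)+2\kappa(r'-r).$$

Also $\theta_j(U_{r'})\ge\theta_h(U_{r'})-2$. By (i) and the choice of $t_0$,

$$\theta_j(U_r)-\theta_i(U_r)\ge\kappa(r'-r). \tag{21}$$

In particular $i\ne j$, and so $U_r\subseteq U_{r'}$.

Let $\psi$ be any layout having $U_{t_0},U_{2t_0},\dots$ as prefixes. Lemma 8(i) bounds its displacement, and Lemma 9 gives $|V_q\triangle U_q|\le C\ell$. If $\psi(j)-\psi(i)\ge4t_0$, let $r$ and $r'$ be the first and last multiples of $t_0$ in $[\psi(i),\psi(j)-1]$. Apply (21), and use (i) to pass from $U_r$ to $U_q$. This gives (20). □

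**Lemma 11.** *Every optimal layout $\pi$, or its reverse, satisfies $\max_i|\pi(i)-\psi(i)|\le C\ell$.*

**Proof.** Hoeffding's inequality, with union bounds over layouts and over intervals, verifies the hypotheses of Lemma 4 for $\zeta=\ell/\sqrt n$. After reversal if necessary,

$$\Delta:=\max_i|\pi(i)-\psi(i)|=O(n^{0.96}).$$

Fix a small $\eta>0$, and suppose that $\Delta\ge C_\eta\ell$, so that $e(\Delta)\le\eta\Delta$. The implied constants below do not depend on $\eta$. Let $S_r$ be the prefixes of $\pi$.

Fix $q$ and put $\Theta=\theta(U_q)$. Let $|r-q|\le\Delta$, and let $S$ be the prefix of size $r$ of a layout whose positions are within $3\Delta$ of those of $\psi$. Then $|S\triangle U_r|=O(\Delta)$. By (16), (18) and Lemma 10(i),

$$\operatorname{cut}(S)-\operatorname{cut}(U_r)=(\mathbf 1_S-\mathbf 1_{U_r})\cdot\Theta+O(\eta\Delta^2).$$

Sort the vertices in positions $(q-\Delta,q+\Delta]$ of $\pi$ by increasing $\Theta$. The sum of the linear terms over $r$ falls by $\sum(\Theta_j-\Theta_i)_+$, taken over the pairs in this segment with $j$ before $i$. Since $\pi$ is optimal, this sum is $O(\eta\Delta^3)$.

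The sets $S_q\setminus V_q$ and $V_q\setminus S_q$ have a common size $m$ and lie in the segment. At least $m^2/4$ pairs, with $j$ in the first set and $i$ in the second, have $\psi(j)-\psi(i)\ge m$. By (20), either $m\le C\ell$ or

$$m^2(\kappa m-C\eta\Delta)\le C\eta\Delta^3.$$

Consequently $|S_q\triangle U_q|=O(\eta^{1/3}\Delta)$ for every $q$.

Suppose that some $i$ has $\pi(i)=\psi(i)+\Delta$; the case of the opposite sign is symmetric. By counting, there is a $j$ with $\pi(j)<\pi(i)\le\psi(j)$. Then $\psi(j)-\psi(i)\ge\Delta$, and all four positions are within $2\Delta$ of each other. Exchanging $i$ and $j$ affects exactly the cuts with $\pi(j)\le q<\pi(i)$. By (16) and (20), each of them changes by

$$\theta_i(S_q)-\theta_j(S_q)+2w_{ij}\le-\kappa\Delta+C\eta^{1/3}\Delta.$$

For small $\eta$ this is negative, contradicting optimality. □

The algorithm starts from an approximate order supplied by Issartel, Giraud and Verzelen [12, Theorem 2.1]. In our setting their theorem reads as follows. Given the graph with its vertices arbitrarily relabelled, a polynomial-time algorithm returns an order that has displacement $O(\sqrt{n\log n})$, up to reversal, with probability at least $1-9/n^2$ for large $n$.

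**Theorem 12.** *Fix $\alpha,\Lambda$ and $p_0>0$. There is a polynomial-time algorithm with the following property. Let $F$ satisfy (1) and have entries in $[p_0,1-p_0]$. Given an arbitrarily relabelled random graph with independent edges of probabilities $F_{ij}$, and without knowing $F$, the algorithm returns a minimum linear arrangement with probability $1-o(1)$.*

**Proof.** Compute the approximate order of [12]. The preceding lemmas hold for both orientations of the hidden order, so we may assume that it has displacement $O(\sqrt{n\ell})$.

For each $q$, start with the set of its first $q$ vertices. Among the vertices whose approximate positions are within $W/20$ of $q$, exchange a member and a non-member of the set as long as this reduces the cut. After at most $n^2$ exchanges we reach a set $\widehat S_q$.

Both $\widehat S_q\triangle U_q$ and $\widehat S_q\triangle V_q$ consist of vertices eligible for these exchanges, and all eligible vertices lie in $J_q$. Lemma 9 gives $|\widehat S_q\triangle U_q|\le C\ell$. If $j\in\widehat S_q\setminus V_q$ and $i\in V_q\setminus\widehat S_q$, local optimality and (16) give $\theta_j(U_q)-\theta_i(U_q)\le C\ell$. Applying (20) with $t=\psi(j)-\psi(i)$ shows that $t=O(\ell)$. Since $|\widehat S_q|=|V_q|$, it follows that

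$$V_{q-C\ell}\subseteq\widehat S_q\subseteq V_{q+C\ell}.$$

Here indices are rounded, and indices outside the range denote $\emptyset$ or $N$. By Lemma 11, the prefixes of an optimal layout satisfy

$$\widehat S_{q-C'\ell}\subseteq S_q\subseteq\widehat S_{q+C'\ell}$$

for a constant $C'$ depending only on $\alpha,\Lambda,p_0$.

For each $q$, this leaves $2^{O(\ell)}=n^{O(1)}$ candidate sets of size $q$. Give each candidate its cut as weight, and join it to the candidates obtained by adding one vertex. A shortest path from $\emptyset$ to $N$ is an optimal layout. This is the dynamic program of [15] restricted to polynomially many states. □

## 6. Conclusions

In the Gaussian model, the triangle relaxation splits with high probability into small subproblems formed by departments whose scores nearly tie. The triangle inequalities solve every such subproblem with at most four departments. For unit lengths, unsolved subproblems with five departments appear at $\sigma\asymp n^{-1/4}$. This links the facets studied in [16] to exactness in a range where the optimal layout is not the hidden order.

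The results are asymptotic and rely on (1). They do not account for the particular instances in [1]. For Amaral's full relaxation with unit lengths, we have not settled the range between $n^{-1/4}$ and $n^{-1/5}$. The missing local question is whether $\mathcal A(B)$ solves every anchored instance with five departments. It also remains open whether a fixed linear program of polynomial size is exact on the random graphs of Section 5.
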